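\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mycol}{Corollary}[section]
\newtheorem{myasp}{Assumption}[section]
\newenvironment{myproof}[1]{\medskip\noindent\textbf{Proof of #1.}\ }{\hfill$\square$\par}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ind}[1]{\mathbf{I}\{#1\}}

\title{Competitive Dynamic Pricing at the Monopoly Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
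\maketitle

\begin{abstract}
We study $K$ competing sellers who learn their demand simultaneously, each observing only its own prices and sales. Revenue has increasing differences in own and rival prices. It may be multimodal, and the game may have many equilibria. We give a policy under which every seller with $N$ prices has regret $\tO(\sqrt{NT})$ against the best response to its rivals' mixed strategies in each round. This is the optimal rate for a single stationary bandit, it does not depend on $K$, and it holds in every finite supermodular game with totally ordered actions. For continuous prices and demand that is $\beta$-H\"older in the own price, the minimax regret over markets of all sizes is $\tilde\Theta(T^{\max\{(\beta+1)/(2\beta+1),\,3/5\}})$. Thus competition costs only logarithmic factors when $\beta\le2$, and a polynomial factor when $\beta>2$.
\end{abstract}

\section{Introduction}

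A seller who does not know its demand curve must experiment with prices. For a monopolist, the cost of doing so is well understood. If demand is $\beta$-H\"older and revenue may be multimodal, the minimax regret over $T$ rounds is $\tilde\Theta(T^{\frac{\beta+1}{2\beta+1}})$ \cite{WCS,YJ}. Gong and Zhang \cite{GZ} attain this rate without knowing the H\"older constant. Most sellers, however, have competitors who are learning too.

Gong and Zhang point out three shortcomings of the existing theory for that case: sellers must see all rival prices, all of them must take part in an exploration phase, and regret grows with the number $K$ of sellers. Their remedy is to model rival prices as independent draws from a fixed distribution. This removes the feedback between learners, which is the main difficulty. With multimodal revenue, best responses jump. A small move by one seller can then cause a large move by another, and make the data of the remaining sellers obsolete.

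We remove all three shortcomings in the game itself. Our only structural assumption is the classical one of increasing differences: a price cut is more attractive when rivals are cheaper. The main idea is to explore in such a way that the \emph{distribution} of the posted price only moves down. If the rivals behave in this way, then evidence in favor of a lower price over a higher one never expires. We show that such evidence suffices to learn at the stationary rate, and that the learner can keep its own distribution moving down. The guarantee therefore holds for all sellers at once.

The paper makes four contributions.
\begin{itemize}
\item Optimal uncoupled learning: With $N$ prices, Randomized Markdown Pricing (RMP) gives every seller best-response regret $\tO(\sqrt{NT})$ (Theorem~\ref{thm:finite}). It needs no concavity, contraction, uniqueness of equilibrium or model of the cross effects.
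\item Nonparametric demand: The regret is $\tO(T^{2/3})$ for any demand that is nonincreasing in the own price. It is $\tO(T^{\frac{\beta+1}{2\beta+1}})$ for $\beta$-H\"older demand with $\beta\le2$ and unknown H\"older constant (Theorem~\ref{thm:holder}). Both are the optimal monopoly rates.
\item A lower bound caused by competition: In large markets no uncoupled policies achieve regret $o(T^{3/5})$, even if demand is affine in the own price (Theorem~\ref{thm:lower}). This determines the minimax exponent for every $\beta$.
\item Extension: With less exploration, RMP also competes with the best response to the \emph{realized} rival prices and covers logit demand, at a slower rate (Theorem~\ref{thm:pure}).
\end{itemize}

\subsection{Related work}

\head{Pricing under competition.}
Li, Shi and Mehrotra \cite{LEGO} obtain regret $\tO(K\sqrt T)$ for linear demand. Bracale et al.\ treat generalized linear demand \cite{B2}, and obtain $\tO(K^{3/2}T^{5/7})$ for single-index demand with an unknown $s$-concave link \cite{B1}. These papers assume public prices, strongly concave revenue and a contractive best-response map. Other work studies coordinated experiments \cite{YLC}, and how the design of experiments or the neglect of rival prices affects the long-run outcome \cite{LW,WZ}.

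\head{Learning in supermodular games.}
Exact best responses started from the highest prices descend to an equilibrium \cite{Topkis,Vives,MR}, and increasing differences extend to mixed strategies under stochastic dominance \cite{Ech}. Our method builds on these two facts. With bandit feedback, iteratively dominated actions can be eliminated in polynomial time, although standard no-regret algorithms may need exponential time \cite{WXY}. In a supermodular game, elimination only confines play between the extreme equilibria \cite{MR}. Some structure is necessary, since approximate equilibria of general games require communication exponential in $K$ \cite{BR}. We know of no earlier guarantee for supermodular games at the single-agent rate.

\head{Nonstationary and monotone bandits.}
General algorithms for switching bandits \cite{AGO,SK} do not use the order of the arms. Here the best arm may switch $N-1$ times, for which the bound of \cite{SK} is $\tO(N\sqrt T)$. Moreover, their exploration is not monotone, so it would destroy the structure for the other sellers. We borrow importance-weighted tests on time windows from \cite{SK}, sampling inversely to the gap from \cite{AL}, and dyadic accuracy layers from \cite{Auer,GZ}. Markdown bandits \cite{Chen,JLR} require the realized prices to be monotone, which costs $T^{3/4}$ even under unimodality. We constrain only their distribution.

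\head{Notations.}
We write $[n]=\{1,\dots,n\}$, and $\ind{E}$ for the indicator of $E$. Intervals of rounds or actions contain only integers. Vectors are ordered coordinatewise. The largest integer strictly below $\beta$ is $\varpi(\beta)$. The symbols $\tO$ and $\tilde\Theta$ hide logarithmic factors. No hidden factor depends on $K$.

\section{Basic Setting}

Seller $i\in[K]$ has a price set $\mathcal P_i$, which is either an interval $[p_{min},p_{max}]\subset(0,1]$ or a finite subset of it. In round $t\in[T]$ it chooses a distribution $\pi_{i,t}$ on $\mathcal P_i$. The policy is \emph{uncoupled}: $\pi_{i,t}$ is a function of the seller's own past prices and demands only.

Let $\F_t$ be generated by all prices and demands up to round $t$. Given $\F_{t-1}$, the prices $p_{i,t}\sim\pi_{i,t}$ are drawn independently. Seller $i$ then observes a demand $d_{i,t}\in[0,1]$ with
\[
\E[d_{i,t}\mid\F_{t-1},\bp_t]=f_i(p_{i,t},\bp_{-i,t}),
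\]
where $f_i$ is measurable and unknown. Demand noise may be correlated across sellers.

Put $r_i(p,\bq)=pf_i(p,\bq)$ and $u_{i,t}(p)=\E_{\bq\sim\pi_{-i,t}}r_i(p,\bq)$. The regret of seller $i$ is
\[
Reg_i(T)=\sum_{t=1}^T\Big(\sup_{p\in\mathcal P_i}u_{i,t}(p)-\E_{p\sim\pi_{i,t}}u_{i,t}(p)\Big).
\]
The benchmark changes in every round. It is the most that the seller could earn in that round if it knew its demand function and all rival policies and histories. The profile $(\pi_{i,t})_{i\in[K]}$ is an $\varepsilon$-Nash equilibrium exactly when the $t$-th summand is at most $\varepsilon$ for every seller.

\begin{myasp}[Increasing differences]\label{asp:id}
For every $i$ and all $p<p'$, the difference $r_i(p',\bq)-r_i(p,\bq)$ is nondecreasing in $\bq$.
\end{myasp}

The competition model of \cite{GZ} is $f_i(p,\bq)=g_i(p)+\sum_{j\ne i}\mu_{ij}q_j$. It satisfies Assumption~\ref{asp:id} for arbitrary $g_i$ whenever the products are substitutes, that is, $\mu_{ij}\ge0$. So does any $f_i$ that is nondecreasing in $\bq$ and has increasing differences.

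\begin{mydef}
Seller $j$ follows a \emph{markdown policy} if, almost surely, $\pi_{j,t}(\{p:p\le z\})$ is nondecreasing in $t$ for every $z$.
\end{mydef}

A fixed price distribution is a markdown policy. The realized prices of a markdown policy may go up as well as down.

\begin{mylem}\label{lem:closure}
Under Assumption~\ref{asp:id}, if every rival of seller $i$ follows a markdown policy, then $u_{i,t}(p')-u_{i,t}(p)$ is nonincreasing in $t$ for all $p<p'$.
\end{mylem}

All proofs are in Appendix~\ref{app:proofs}.

\section{Randomized Markdown Pricing}

In this section we fix one seller and drop its index. Its $N\ge2$ prices are labeled $1,\dots,N$ in increasing order. In round $t$ it plays $a_t\sim\pi_t$ and earns $y_t\in[0,1]$, where $\E[y_t\mid\F_{t-1},a_t]=u_t(a_t)$.

\subsection{Algorithm design}

A \emph{window} is a dyadic interval of rounds $\{k2^h+1,\dots,(k+1)2^h\}\subset[T]$, with integers $k,h\ge0$. There are fewer than $2T$ windows. For a window $I$, Algorithm~\ref{alg} uses the estimates
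\[
\hat u_I(a)=\frac1{|I|}\sum_{n\in I}\frac{y_n\ind{a_n=a}}{\pi_n(a)}.
\]
A subscript $t$ on a variable of the algorithm denotes its value when $a_t$ is drawn.

\begin{algorithm}[htp]
\caption{Randomized Markdown Pricing (RMP)}\label{alg}
\begin{algorithmic}[1]
\Require number of prices $N$, horizon $T$, number of layers $S\ge1$, exploration budget $\rho\in(0,1]$, confidence $\delta\in(0,1)$
\State Set $\ell=\ln(4NT/\delta)$, $H=\sum_{k=1}^N1/k$ and $b=N$
\State For $x\in[N]$, set $A(x)=\{x,\dots,N\}$, $s(x)=0$ and $m(x)=0$
\For{$t=1,\dots,T$}
\State For $x\le b$, set $w_t(x)=\dfrac{\rho\,2^{s(x)-S}}{H(b-x+1)}$
\State For $a\le b$, set $m(a)\leftarrow\max\big\{m(a),\ \max\{w_t(x):x\le a,\ a\in A(x)\}\big\}$
\State Set $\pi_t(a)=m(a)$ for $a<b$, and put the remaining mass on $b$
\State Draw $a_t\sim\pi_t$ and observe $y_t$
\For{each window $I=[\tau,t]$ ending at $t$ and each $x\le b$}
\State Let $s$ be the largest element of $[S]$ with $|I|\,w_\tau(x)\ge12\ell\,4^s$; skip $(I,x)$ if there is none
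\State Delete from $A(x)$ every $a\le b$ with $\hat u_I(a)<\hat u_I(x)-2^{1-s}$ \Comment{step (a)}
\If{$\hat u_I(c)\le\hat u_I(x)+2^{1-s}$ for all $c\in A_\tau(x)$ with $c\le b$}
\State $s(x)\leftarrow\max\{s(x),s\}$ \Comment{step (b)}
\EndIf
\EndFor
\While{$b\notin A(x)$ for some $x<b$}
\State $b\leftarrow b-1$ \Comment{step (c)}
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\head{Ceiling and challengers.}
The \emph{ceiling} $b$ is the highest price still in use. Every price $x$ acts as a challenger and keeps the set $A(x)$ of prices at or above it that it has not yet beaten. The ceiling drops as soon as some challenger has beaten it. When the algorithm runs steps (a) and (b), we say that it \emph{tests $x$ on $I$ at accuracy $s$}.

\head{Layered exploration.}
Elimination algorithms start by exploring heavily and later withdraw mass from bad prices. A markdown policy cannot withdraw mass from a bad low price, so RMP proceeds in the opposite order. Challenger $x$ initially requests a tiny sampling rate $w_t(x)$ for the prices in $A(x)$. It multiplies this rate by $2^s$ only after certifying that none of them is worse than a higher price by more than $\cO(2^{-s})$. The certificate never expires, so the added mass can stay forever.

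\head{Harmonic weights.}
The factor $1/(b-x+1)$ favors challengers close to the ceiling. It makes the regret of lowering the ceiling by $k$ positions proportional to $k$ rather than to $N$. It also grows as the ceiling drops, as the markdown property requires.

\begin{myprop}\label{prop:markdown}
For any inputs and any observations, RMP is a markdown policy. Moreover, $\pi_t(b_t)\ge1-\rho$, and $\pi_t(a)\ge m_t(a)\ge m_\tau(a)>0$ for all $\tau\le t$ and $a\le b_t$.
\end{myprop}

\subsection{Regret analysis}

We analyze RMP under the following condition, which is in force from here through Proposition~\ref{prop:single}. Under the hypotheses of Lemma~\ref{lem:closure} it holds with $v_t=u_t$ and $\kappa=1$. The extra generality is needed only in Section~\ref{sec:disc}.

\begin{myasp}\label{asp:tilt}
There are $\kappa\ge1$ and random vectors $v_t\in[0,1]^N$ with $\|u_t-v_t\|_\infty\le2^{-S-1}$ such that, for all $t\le n$, $a<c$ and $\eta\ge0$,
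\begin{align*}
v_t(c)-v_t(a)\le\eta\ &\Longrightarrow\ v_n(c)-v_n(a)\le\kappa\eta,\\
v_t(c)-v_t(a)\le-\eta\ &\Longrightarrow\ v_n(c)-v_n(a)\le-\eta/\kappa.
\end{align*}
\end{myasp}

The sequence $u_t$ may react to the seller's past play. Let $\bar v_I$ be the average of $v_n$ over $n\in I$, and put
\[
J=\lceil\log_2N\rceil,\qquad B=\lceil12\ell H2^S/\rho\rceil.
\]

\begin{mylem}\label{lem:conc}
The following event $\Gamma$ has probability at least $1-\delta$. Whenever $x$ is tested on $I=[\tau,t]$ at accuracy $s$, we have $|\hat u_I(a)-\bar v_I(a)|\le2^{-s}$ for all $a\in A_\tau(x)$ with $a\le b_t$.
\end{mylem}

The next two lemmas show that the irreversible decisions of RMP are safe. The ceiling never falls below all optimal prices, and the exploration mass stays cheap.

\begin{mylem}\label{lem:sound}
On $\Gamma$, if $c>x$ and $c\notin A_t(x)$, then $v_n(c)\le v_n(x)$ for all $n\ge t$. Consequently $\max_{a\le b_t}v_t(a)=\max_{a\in[N]}v_t(a)$.
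\end{mylem}

\begin{mylem}\label{lem:explore}
On $\Gamma$, every round $t$ satisfies $\sum_{a<b_t}\pi_t(a)\big(v_t(b_t)-v_t(a)\big)\le8\kappa2^{-S}$.
\end{mylem}

It remains to show that the ceiling does not lag. A price that is at least as good as all higher prices keeps this property, so it passes every later test and climbs through the layers.

\begin{mylem}\label{lem:progress}
Let $s\in[S]$, $x\le b_t$ and $k\ge b_t-x+1$. Suppose that $x$ maximizes $v_t$ on $[x,b_t]$, and that $c\in[x,b_t]$ satisfies $v_t(x)-v_t(c)>4\kappa2^{-s}$. On $\Gamma$, we have $b_n\ne c$ in every round $n\ge t+16Bk2^s$.
\end{mylem}

We now split the gap of the ceiling by distance. For $j=0,\dots,J$, partition $[2^J]$ into consecutive blocks of size $2^j$, and let $l_j(t)$ be the first element of the block containing $b_t$. For $j\in[J]$, define
\[
D_j(t)=\max_{l_j(t)\le a\le b_t}v_t(a)-\max_{l_{j-1}(t)\le a\le b_t}v_t(a)\ \in[0,1].
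\]
By Lemma~\ref{lem:sound}, $\max_av_t(a)-v_t(b_t)=\sum_{j=1}^JD_j(t)$ on $\Gamma$.

\begin{mylem}\label{lem:count}
On $\Gamma$, for all $j\in[J]$ and $s\in[S]$, at most $32BN2^s$ rounds have $D_j(t)>4\kappa2^{-s}$.
\end{mylem}

\begin{myprop}\label{prop:single}
Let $\Delta_t=\max_av_t(a)-\sum_a\pi_t(a)v_t(a)$. On $\Gamma$,
\[
\sum_{t=1}^T\Delta_t\le\kappa(4J+8)2^{-S}T+128\kappa JSBN.
\]
Moreover, $\Delta_t\le\kappa(4J+8)2^{-S}$ in all but at most $32JBN2^S$ rounds.
\end{myprop}

Balancing the two terms gives the main result.

\begin{mythm}\label{thm:finite}
Suppose that Assumption~\ref{asp:id} holds. Let seller $i$ have $N$ prices and run RMP with $\rho=1$ and $S=\max\{1,\lfloor\log_4(T/(N\ell^3))\rfloor\}$. Let each rival run RMP with any inputs, or any other markdown policy. Then, with probability at least $1-\delta$,
\[
Reg_i(T)\le C\sqrt{NT}\,\ln^{5/2}(4NT/\delta),
\]
where $C$ is an absolute constant. The same holds in every game with totally ordered finite action sets, realized payoffs in $[0,1]$, and mean payoffs with increasing differences.
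\end{mythm}

\head{Lower bound.}
A seller whose payoff does not depend on its rivals faces a stationary $N$-armed bandit. The minimax regret of that problem is $\Omega(\sqrt{NT})$ for $T\ge N$ \cite{ACFS}. Theorem~\ref{thm:finite} is therefore optimal over these games up to logarithms, for every $K$.

\head{Convergence to equilibrium.}
The second part of Proposition~\ref{prop:single} controls the strategies actually played, with no averaging over time.

\begin{mycol}\label{cor:nash}
Let $\varepsilon\in(0,1)$. In a game as in Theorem~\ref{thm:finite}, let all players have $N$ actions and run RMP with $\rho=1$ and $S=\lceil\log_2((4J+8)/\varepsilon)\rceil$. With probability at least $1-K\delta$, each player plays an $\varepsilon$-best response in all but $\cO(N\ell^5/\varepsilon^2)$ rounds. In particular, the profile is an $\varepsilon$-Nash equilibrium in all but $\cO(KN\ell^5/\varepsilon^2)$ rounds.
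\end{mycol}

\section{Nonparametric Demand}

We now let $\mathcal P_i=[p_{min},p_{max}]$, so that regret is measured against all prices in the interval. Each seller runs RMP on $N$ equally spaced prices, including both endpoints. Smoothness is required in the own price only.

\begin{myasp}[Smoothness]\label{asp:smooth}
For some $\beta,L>0$ and all $i$ and $\bq$, the function $f_i(\cdot,\bq)$ has $\varpi(\beta)$ derivatives, and its derivative of order $\varpi(\beta)$ is H\"older with exponent $\beta-\varpi(\beta)$ and constant $L$.
\end{myasp}

\begin{mythm}\label{thm:holder}
Suppose that Assumption~\ref{asp:id} holds and that the rivals of seller $i$ follow markdown policies. Let seller $i$ choose $\rho$ and $S$ as in Theorem~\ref{thm:finite}. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item If $f_i$ is nonincreasing in the own price and $N=\lceil T^{1/3}\rceil+1$, then $Reg_i(T)=\cO(\ell^{5/2}T^{2/3})$.
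\item If Assumption~\ref{asp:smooth} holds, $\bar\beta=\min\{\beta,2\}$ and $N=\lceil T^{1/(2\bar\beta+1)}\rceil+1$, then
\[
Reg_i(T)=\cO\Big((\ell^{5/2}+L)\,T^{\frac{\bar\beta+1}{2\bar\beta+1}}\Big).
\]
\end{enumerate}
The constants depend only on $\beta$ and the price range. The policy does not use $L$ or $K$.
\end{mythm}

\head{Lower bound.}
For a monopolist, every policy has worst-case expected regret $\Omega(T^{2/3})$ over nonincreasing demands \cite{KL}, and $\Omega(T^{\frac{\beta+1}{2\beta+1}})$ under Assumption~\ref{asp:smooth} (see \cite{WCS} for integer $\beta$ and \cite{YJ} for all $\beta>0$). These bounds match part 1, and part 2 for $\beta\le2$. For $\beta>2$ the monopolist continues to improve, while our bound stays at $T^{3/5}$. This saturation cannot be avoided.

\begin{mythm}\label{thm:lower}
Let the price range be $[1/2,1]$. There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $T$ and all $K>T^4$. For every profile of uncoupled policies, which may depend on $T$, $K$ and the sellers' identities, there is a market with
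\[
\max_i\E[Reg_i(T)]\ge c_0T^{3/5}.
\]
This market has Bernoulli demands and satisfies Assumption~\ref{asp:id}. Each $f_i$ is affine and nonincreasing in the own price, and nondecreasing in rival prices.
\end{mythm}

The difficulty is that the sellers produce all the nonstationarity themselves, and they could try to settle quickly. We arrange them in a long chain of groups, each of which should copy the previous one. Information travels at most one group per round, so the last group is often wrong about the start of the chain. Yet low regret forces adjacent groups to agree in almost all rounds. Together these facts yield a monotone function of the prices that takes about $T^{1/5}$ values, each for about $T^{4/5}$ rounds. We then give one more seller an independent pricing problem at each value.

Affine functions satisfy Assumption~\ref{asp:smooth} for every $\beta>1$ and $L>0$. We thus obtain the exponent at every smoothness level.

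\begin{mycol}\label{cor:minimax}
On the price range $[1/2,1]$, for all fixed $\beta,L>0$,
\[
\sup_K\ \inf_{\text{uncoupled policies}}\ \sup_{\text{markets}}\ \max_i\E[Reg_i(T)]=\tilde\Theta\Big(T^{\max\{\frac{\beta+1}{2\beta+1},\frac35\}}\Big),
\]
where the markets have $K$ sellers and satisfy Assumptions~\ref{asp:id} and~\ref{asp:smooth}.
\end{mycol}

\head{Comparison to existing works.}
For substitutes and $\beta\le2$, Theorem~\ref{thm:holder} gives, against learning and unobserved rivals, the exponent that \cite{GZ} obtains against exogenous and observed ones. For twice differentiable demand it gives $\tO(T^{3/5})$, where \cite{B1} has $\tO(K^{3/2}T^{5/7})$. These two results are not nested. We need no index structure, concavity, contraction or public prices, whereas \cite{B1} allows negative cross effects and benchmarks against realized rival prices. We turn to that benchmark next.

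\section{Discussion}\label{sec:disc}

\head{Realized prices and logit demand.}
The regret used in \cite{LEGO,B1} is
\[
\widehat{Reg}_i(T)=\sum_{t=1}^T\Big(\sup_{p\in\mathcal P_i}r_i(p,\bp_{-i,t})-r_i(p_{i,t},\bp_{-i,t})\Big).
\]
In the separable model of \cite{GZ}, its expectation exceeds $\E[Reg_i(T)]$ by at most $T\|\mu_i\|_2/2$, because $\sum_j\mu_{ij}p_{j,t}$ has conditional standard deviation at most $\|\mu_i\|_2/2$. The two notions are thus close when there are many small rivals.

In general we can control $\widehat{Reg}_i$ by lowering $\rho$. Let $\lambda_{ij}$ be the largest change in $r_i$ that can result from changing $p_j$ alone. Suppose that a bound $\Lambda\ge\max\{1,\max_i\sum_{j\ne i}\lambda_{ij}\}$ is known.

\begin{mythm}\label{thm:pure}
Suppose that one of the following holds:
\begin{enumerate}
\item Assumption~\ref{asp:id} holds, in which case we put $\kappa=1$.
\item Each $f_i$ is positive, $\ln f_i$ has increasing differences, and $f_i(p,\bq)\le\kappa f_i(p,\bq')$ for all $p,\bq,\bq'$.
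\end{enumerate}
Let all sellers have $N$ prices and run RMP with $\delta=1/T$, $S=\max\{1,\lfloor\log_8(T/(\Lambda N))\rfloor\}$ and $\rho=2^{-S-1}/\Lambda$. Then
\[
\E[\widehat{Reg}_i(T)]=\tO\big(\kappa(\Lambda N)^{1/3}T^{2/3}\big).
\]
For continuous prices under Assumption~\ref{asp:smooth}, the grid with $N=\lceil T^{1/(3\bar\beta+1)}\rceil+1$ gives $\E[\widehat{Reg}_i(T)]=\tO\big((\kappa\Lambda^{1/3}+L)T^{\frac{2\bar\beta+1}{3\bar\beta+1}}\big)$.
\end{mythm}

At $\beta=2$ this is the exponent $5/7$ of \cite{B1}, for their benchmark but without public prices. We do not claim that it is optimal. The second case covers logit demand $f_i=\nu_ie^{-\alpha p_i}/(\nu_0+\sum_j\nu_je^{-\alpha p_j})$, with $\kappa=e^\alpha$ and $\Lambda=\max\{1,\alpha e^\alpha\}$ for every $K$.

\head{Late entry.}
An absent rival can be regarded as posting the price $+\infty$. If Assumption~\ref{asp:id} extends to this value, then entering the market is a markdown. Theorems~\ref{thm:finite} and~\ref{thm:holder} then hold when sellers start RMP at different dates, with no common clock.

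\head{Unknown time horizon.}
If all sellers restart at the common dates $2^n$ with horizon $2^n$, the bounds apply in each epoch. Summing over epochs preserves the rates.

\section{Conclusion}

Under increasing differences, sellers who keep their price distributions moving down can all learn at the single-agent bandit rate, however many they are. For H\"older demand the monopoly rate survives exactly up to $\beta=2$.

The guarantees require rivals to follow markdown policies, and we do not claim that RMP is an equilibrium of the repeated game. The constants are not optimized, and we report no experiments. Theorem~\ref{thm:lower} uses many sellers and threshold cross effects. For $\beta>2$, the optimal rate with few sellers or with linear cross effects is not settled here.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for finite price sets}

\begin{myproof}{Lemma~\ref{lem:closure}}
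Fix a sample path, and let $Q_{j,t}$ be the quantile function of $\pi_{j,t}$. Take auxiliary independent uniform variables $\xi_j$. The vector $\bq_t=(Q_{j,t}(\xi_j))_{j\ne i}$ has law $\pi_{-i,t}$ and is nonincreasing in $t$. By Assumption~\ref{asp:id}, $r_i(p',\bq_t)-r_i(p,\bq_t)$ is nonincreasing in $t$. Integrate over $\xi$.
\end{myproof}

\begin{myproof}{Proposition~\ref{prop:markdown}}
The ceiling never rises, the sets $A(x)$ only shrink, and $s(x)$ and $m(a)$ never decrease. Step (a) never deletes $x$ from $A(x)$. Hence for $a\le b_t$ there are $n\le t$ and $x\le a$ with $a\in A_n(x)$ and $m_t(a)=w_n(x)$. Since $b_n-x\ge b_t-a$,
\begin{equation}\label{eq:mass}
0<m_t(a)\le\frac{\rho\,2^{s_n(x)-S}}{H(b_t-a+1)}.
\end{equation}
As $s_n(x)\le S$, summation gives $\sum_{a\le b_t}m_t(a)\le\rho$. Thus $\pi_t$ is a distribution and $\pi_t(b_t)\ge1-\rho+m_t(b_t)$. The mass of $\{1,\dots,a\}$ equals $\sum_{c\le a}m_t(c)$ while $a<b_t$, and equals $1$ afterwards. It is therefore nondecreasing in $t$.
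\end{myproof}

\begin{myproof}{Lemma~\ref{lem:conc}}
Fix $I=[\tau,t]$ and $a$, and condition on $\F_{\tau-1}$. We may suppose that $a\le b_\tau$. Then $m=m_\tau(a)$ is fixed. Let $s^*$ be the largest element of $[S]$ with $|I|m\ge12\ell4^{s^*}$. If there is none, the event $\Gamma$ makes no claim about $(I,a)$.

For $n\in I$, let $X_n=y_n\ind{a_n=a}/\pi_n(a)-u_n(a)$ if $a\le b_n$, and $X_n=0$ otherwise. These are martingale differences. By Proposition~\ref{prop:markdown}, $|X_n|\le1/m$ and $\E[X_n^2\mid\F_{n-1}]\le1/m$. With $\eta=2^{-s^*-1}$, Lemma~\ref{lem:freedman} gives
\[
\mathbb P\Big(\Big|\sum_{n\in I}X_n\Big|>|I|\eta\ \Big|\ \F_{\tau-1}\Big)\le2\exp\Big(-\frac38|I|m\eta^2\Big)\le2e^{-\ell}.
\]
A union bound over fewer than $2NT$ pairs $(I,a)$ shows that none of these deviations occurs, with probability at least $1-\delta$.

Now suppose that $x$ is tested on $I$ at accuracy $s$, that $a\in A_\tau(x)$, and that $a\le b_t$. Then $m_\tau(a)\ge w_\tau(x)$, so $s^*\ge s$. Also $a\le b_n$ throughout $I$. Hence $|\hat u_I(a)-\bar v_I(a)|\le2^{-s-1}+2^{-S-1}\le2^{-s}$.
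\end{myproof}

\begin{myproof}{Lemma~\ref{lem:sound}}
The price $c$ was deleted from $A(x)$ by a test, at some accuracy $s$, on a window $I$ that ended before $t$. Thus $\hat u_I(c)<\hat u_I(x)-2^{1-s}$, and $\Gamma$ gives $\bar v_I(c)<\bar v_I(x)$. So $v_{n'}(c)\le v_{n'}(x)$ for some $n'\in I$. By Assumption~\ref{asp:tilt} with $\eta=0$, this inequality persists.

By step (c), every $c>b_t$ satisfies $c\notin A_t(x)$ for some $x<c$. Such a $c$ cannot be the smallest maximizer of $v_t$, which proves the second claim.
\end{myproof}

\begin{myproof}{Lemma~\ref{lem:explore}}
Fix $a<b_t$, take $n$ and $x$ as in \eqref{eq:mass}, and put $s=s_n(x)$ and $c=b_t$. We claim that
\begin{equation}\label{eq:cert}
v_t(c)-v_t(a)\le8\kappa2^{-s}.
\end{equation}
This is trivial if $s=0$. Otherwise $x$ passed the test of step (b) at accuracy $s$ on a window $I=[\tau,t']$ with $t'<n$. Note that $x\le a<c\le b_{t'}$.

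Since $a\in A_n(x)$, it survived step (a) on $I$. On $\Gamma$ this gives
\[
\bar v_I(a)\ge\bar v_I(x)-4\cdot2^{-s}.
\]
If $c\in A_\tau(x)$, the test of step (b) and $\Gamma$ give $\bar v_I(c)\le\bar v_I(x)+4\cdot2^{-s}$. If $c\notin A_\tau(x)$, Lemma~\ref{lem:sound} gives $\bar v_I(c)\le\bar v_I(x)$. In both cases $v_{n'}(c)-v_{n'}(a)\le8\cdot2^{-s}$ for some $n'\in I$, and Assumption~\ref{asp:tilt} yields \eqref{eq:cert}.

By \eqref{eq:mass} and \eqref{eq:cert}, the term of $a$ in the sum is at most $8\kappa2^{-S}/(H(b_t-a+1))$. Sum over $a$.
\end{myproof}

\begin{myproof}{Lemma~\ref{lem:progress}}
Suppose that $b_n=c$ in such a round $n$. Then $x<c\le b_{n'}$ for all $n'\le n$.

For $j\in[s]$, let $L_j$ be the smallest power of two that is at least $2Bk2^j$. Put $t_0=t$ and $t_j=t_{j-1}+2L_j$. Since $L_j<4Bk2^j$, we have $t_s<t+16Bk2^s\le n$. Each interval $[t_{j-1},t_j-1]$ contains a window $I_j$ of length $L_j$.

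We show by induction on $j$ that $x$ is tested on $I_j$ at some accuracy $j'\ge j$, and that $s_{t_j}(x)\ge j$. At the first round $\tau$ of $I_j$ we have $s_\tau(x)\ge j-1$ and $b_\tau-x+1\le k$. Therefore
\[
|I_j|\,w_\tau(x)\ge2Bk2^j\cdot\frac{\rho\,2^{j-1-S}}{Hk}\ge12\ell\,4^j,
\]
so the accuracy $j'$ is at least $j$. By Assumption~\ref{asp:tilt} with $\eta=0$, every $a\in[x,b_t]$ has $\bar v_{I_j}(a)\le\bar v_{I_j}(x)$. On $\Gamma$, every price $a$ examined in step (b) thus has $\hat u_{I_j}(a)\le\hat u_{I_j}(x)+2^{1-j'}$. The test succeeds, which completes the induction.

Assumption~\ref{asp:tilt} also gives $\bar v_{I_s}(c)-\bar v_{I_s}(x)<-4\cdot2^{-s}$. If $c$ is still in $A(x)$ when $x$ is tested on $I_s$, at accuracy $j'\ge s$, then
\[
\hat u_{I_s}(c)-\hat u_{I_s}(x)<-4\cdot2^{-s}+2^{1-j'}\le-2^{1-j'},
\]
and $c$ is deleted. So $c\notin A(x)$ when step (c) of round $n-1$ is run. That step cannot stop at $c$, a contradiction.
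\end{myproof}

\begin{myproof}{Lemma~\ref{lem:count}}
Fix a block of size $2^j$. Call a round \emph{bad} if the ceiling lies in this block and $D_j>4\kappa2^{-s}$. In a bad round the ceiling lies in the upper half of the block, since otherwise $D_j=0$.

Let $t$ be the first bad round, and let $x$ maximize $v_t$ on $[l_j(t),b_t]$. Then $x<l_{j-1}(t)$, and every $c\in[l_{j-1}(t),b_t]$ satisfies $v_t(x)-v_t(c)>4\kappa2^{-s}$. Apply Lemma~\ref{lem:progress} with $k=2^j$ to each such $c$. From round $t+16B2^{j+s}$ on, the ceiling is below the upper half. Hence the block has at most $16B2^{j+s}$ bad rounds. There are $2^{J-j}\le2N2^{-j}$ blocks.
\end{myproof}

\begin{myproof}{Proposition~\ref{prop:single}}
Lemmas~\ref{lem:sound} and~\ref{lem:explore} give $\Delta_t\le\sum_{j=1}^JD_j(t)+8\kappa2^{-S}$. Every $D\in[0,1]$ satisfies
\[
D\le4\kappa2^{-S}+\sum_{s=1}^S4\kappa2^{-s}\,\ind{D>4\kappa2^{-s}}.
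\]
By Lemma~\ref{lem:count}, $\sum_tD_j(t)\le4\kappa2^{-S}T+128\kappa SBN$. Summing over $j$ proves the first claim. The second follows from Lemma~\ref{lem:count} with $s=S$.
\end{myproof}

\begin{myproof}{Theorem~\ref{thm:finite} and Corollary~\ref{cor:nash}}
By Proposition~\ref{prop:markdown}, a rival running RMP follows a markdown policy on every sample path, whether or not its own estimates are accurate. So no union bound over rivals is needed. By Lemma~\ref{lem:closure}, Assumption~\ref{asp:tilt} holds with $v_t=u_t$ and $\kappa=1$, and then $Reg_i(T)=\sum_t\Delta_t$.

If $T<4N\ell^3$, the theorem follows from $Reg_i(T)\le T$. Otherwise $2^S$ is within a factor two of $\sqrt{T/(N\ell^3)}$, and $J,H,S=\cO(\ell)$. On $\Gamma$, Proposition~\ref{prop:single} gives
\[
Reg_i(T)=\cO\big(\ell\,2^{-S}T+\ell^4N2^S\big)=\cO\big(\ell^{5/2}\sqrt{NT}\big).
\]
The product form of revenue was never used, so the bound holds for general payoffs.

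In the corollary, $(4J+8)2^{-S}\le\varepsilon$ and $32JBN2^S=\cO(N\ell^5/\varepsilon^2)$. Apply the second claim of Proposition~\ref{prop:single} to each player.
\end{myproof}

\subsection{Proofs for nonparametric demand}

\begin{myproof}{Theorem~\ref{thm:holder}}
By Theorem~\ref{thm:finite}, the regret against grid prices is $\cO(\ell^{5/2}\sqrt{NT})$. Let $h\le1/(N-1)$ be the mesh. It remains to bound the loss from restricting the benchmark to the grid.

If demand is nonincreasing, rounding a price down to the grid loses at most $h$. This proves part 1.

For part 2 with $\beta\le1$, rounding loses at most $(1+L)h^\beta$. Now let $\beta>1$, write $f=f_i(\cdot,\bq)$, and let $P$ be its Taylor polynomial of degree $\varpi(\beta)$ at $p_{min}$. Then $|f^{(k)}-P^{(k)}|\le L$ for $0\le k\le\varpi(\beta)$. In particular $|P|\le1+L$ on the price range. All norms on polynomials of a fixed degree are equivalent, so the derivatives of $f$ up to order $\varpi(\beta)$ are $\cO(1+L)$.

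It follows that $\partial_pr_i=f+pf'$ is H\"older with exponent $\bar\beta-1$ and constant $\cO(1+L)$, uniformly in $\bq$. The same is then true of $u_{i,t}'$. A maximizer of $u_{i,t}$ is either an endpoint, which is on the grid, or a zero of $u_{i,t}'$. So the grid loses $\cO((1+L)h^{\bar\beta})$ per round. Substituting $N$ finishes the proof.
\end{myproof}

\begin{myproof}{Theorem~\ref{thm:lower}}
Step 1 is a locality argument in the spirit of \cite{Lin}. Step 4 uses the uninformative price of \cite{BRu} in many independent batches, as in \cite{BGZ}.

Fix the policies. We may assume that every seller has expected regret at most $T^{3/5}$ in every market of the stated kind, since otherwise we are done. Form $T$ groups $G_1,\dots,G_T$ of $T^3$ sellers each, and choose one further seller as the \emph{target}. Any remaining sellers have constant demand. Neither they nor the target will influence anyone.

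For a bit $e$, let $\phi(p,e)=1-(1-e)p$. Under this demand, the revenue lost by posting $p\in[1/2,1]$ is $1-p$ if $e=1$, and $(p-1/2)^2$ if $e=0$.

\emph{Step 1: a deterministic chain.}
For $\sigma\in\{0,1\}$ we define sequences $e^\sigma_g\in\{0,1\}^T$ by induction on $g$, starting from $e^\sigma_0\equiv\sigma$. Run the policies of $G_g$ independently and \emph{in isolation}, with Bernoulli demand of mean $\phi(p,e^\sigma_{g-1}(t))$ in round $t$. Let $z_g^\sigma(t)$ be the expectation of their average price in round $t$.

Choose $\theta_g\in[2/3,5/6]$ at distance at least $1/(36T)$ from all $2T$ numbers $z_g^\sigma(t)$. This is possible because the excluded set has length at most $1/9$. Put $e_g^\sigma(t)=\ind{z^\sigma_g(t)>\theta_g}$.

The number $z_g^\sigma(t)$ depends on $\sigma$ only through $e_{g-1}^\sigma(1),\dots,e_{g-1}^\sigma(t-1)$. By induction, $e_g^0(t)=e_g^1(t)$ for $t\le g$, and so $e_T^0=e_T^1$. We can therefore fix $\sigma$ such that $e_T^\sigma(t)\ne\sigma$ in at least $T/2$ rounds. From now on we drop the superscript.

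\emph{Step 2: a market that follows the chain.}
Let $E_0\equiv\sigma$. For $g\ge1$, let $E_g(\bp)$ indicate that the average price in $G_g$ exceeds $\theta_g$. Give each $i\in G_g$ the demand $\phi(p_i,E_{g-1}(\bp))$. This has the stated monotonicity properties, and revenue has increasing differences because $p\phi(p,1)-p\phi(p,0)=p^2$ increases in $p$.

Couple the market with the isolated runs by using the same independent uniform variables to draw prices and demands. Let $\mathcal G$ be the event that, in the isolated runs, all $T^2$ average prices are at distance less than $1/(36T)$ from their means. By Hoeffding's inequality, $\mathbb P(\mathcal G^c)\le2T^2e^{-T/162}\le1/T$ for large $T$. On $\mathcal G$, induction on $g$ shows that the market prices equal the isolated ones, and that $E_g(\bp_t)=e_g(t)$ for all $g$ and $t$.

Consider a seller in some group, or the target with any demand that depends on rivals only through the bits $E_g$. Its isolated run uses the bits $e_g(t)$ and has a deterministic revenue curve $u_t^\circ$. We have
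\[
\|u_{i,t}-u^\circ_t\|_\infty\le\mathbb P\big(E_g(\bp_t)\ne e_g(t)\text{ for some }g\mid\F_{t-1}\big),
\]
and the right side has expectation at most $1/T$. The seller's prices in the two runs agree on $\mathcal G$. Hence its expected regrets in the market and in isolation differ by at most $3/T$ per round, and by at most $3$ in total.

\emph{Step 3: a monotone statistic with many values.}
Let $n=\lceil T^{1/5}\rceil$. Suppose that $e_g(t)\ne e_{g-1}(t)$. If $e_{g-1}(t)=1$, then $z_g(t)\le5/6$. If $e_{g-1}(t)=0$, then $z_g(t)\ge2/3$. In both cases, using Jensen's inequality in the second, the sellers of $G_g$ lose at least $1/36$ on average in round $t$ of their isolated runs. By Step 2, the number of such rounds is at most
\[
36(T^{3/5}+3)\le T/(4n)
\]
for large $T$.

Let $U_g$ be the set of rounds $t$ with $e_{g'}(t)\ne\sigma$ for some $g'\le g$. These sets increase, with $U_0=\emptyset$ and $|U_T|\ge T/2$. A round in $U_g\setminus U_{g-1}$ has $e_g(t)\ne e_{g-1}(t)$, so $|U_g\setminus U_{g-1}|\le T/(4n)$. For $k=0,\dots,n$, let $g_k$ be the first index with $|U_{g_k}|\ge kT/(2n)$. Then
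\[
\frac T{4n}\le|U_{g_k}\setminus U_{g_{k-1}}|\le\frac{3T}{4n},\qquad k\in[n].
\]
Let $Z(\bp)$ count the $k\in[n]$ for which $E_g(\bp)\ne\sigma$ for some $g\le g_k$. Put $Y=Z$ if $\sigma=0$, and $Y=n-Z$ if $\sigma=1$. In both cases $Y$ is nondecreasing in all prices.

Along the bits $e_g(t)$, the statistic $Z$ equals $n-k+1$ exactly in the rounds of $U_{g_k}\setminus U_{g_{k-1}}$. Hence there are $n$ values $k$ of $Y$, each taken in a fixed set of $T_k\in[T/(4n),3T/(4n)]$ rounds.

\emph{Step 4: the target.}
Let $\gamma=1/(8n)$ and $\bar p_k=5/8+k/(4n)$ for $k=0,\dots,n$. For $\omega\in\{-1,1\}^{\{0,\dots,n\}}$, give the target the demand $\psi(p,Y(\bp))$, where
\[
\psi(p,k)=\bar p_k-\frac p2+\frac{\omega_k\gamma}2(p-\bar p_k)\ \in\Big[\frac1{10},\frac23\Big].
\]
This is affine and decreasing in $p$. The marginal revenue is $\bar p_k-p+\omega_k\gamma(p-\bar p_k/2)$. Since $\bar p_{k+1}-\bar p_k=2\gamma$, both the demand and the marginal revenue are nondecreasing in $k$. The market therefore has all the stated properties.

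In state $k$ the optimal price is $p_k^*=\bar p_k+\omega_k\gamma\bar p_k/(2(1-\omega_k\gamma))$. It lies in $[1/2,1]$ and satisfies $\gamma/4\le\omega_k(p_k^*-\bar p_k)\le\gamma/2$. The loss at price $p$ is
\[
\mathrm{loss}_k(p)=\tfrac12(1-\omega_k\gamma)(p-p_k^*)^2\ge\tfrac25(p-p_k^*)^2.
\]
In particular $(p-\bar p_k)^2\le5\,\mathrm{loss}_k(p)+\gamma^2/2$, and $\mathrm{loss}_k(p)\ge\gamma^2/40$ whenever $\omega_k(p-\bar p_k)\le0$.

Run the target in isolation. Fix one of the $n$ values $k$ from Step 3, and fix all signs except $\omega_k$. For $\omega_k=\pm1$, let $P_\pm$ be the law of the target's history, and let $R_\pm$ be its expected loss over the $T_k$ rounds in state $k$. The two demand curves differ only in those rounds, and there by $\gamma(p-\bar p_k)$. The chain rule and Lemma~\ref{lem:bh} give
\[
\mathrm{KL}(P_+\|P_-)\le12\gamma^2\Big(5R_++\frac{\gamma^2T_k}2\Big)=60\gamma^2R_++6\gamma^4T_k.
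\]
If $R_+\le n^2$, this is at most $60/64+6/8^4<1$, because $T_k\le n^4$. In that case Lemma~\ref{lem:bh} shows that the target's price $p_t$ satisfies $P_+(p_t\le\bar p_k)+P_-(p_t>\bar p_k)\ge1/6$ in every round. Therefore, in all cases,
\[
R_++R_-\ge\min\Big\{n^2,\frac{\gamma^2T_k}{240}\Big\}\ge c_1T^{2/5}
\]
for an absolute constant $c_1>0$.

Average over uniformly random $\omega$ and sum over the $n$ values of $k$. For some $\omega$, the target's expected regret in isolation is at least $c_1T^{3/5}/2$. By Step 2, its expected regret in the market is at least $c_1T^{3/5}/2-3$.
\end{myproof}

\begin{myproof}{Corollary~\ref{cor:minimax}}
For the upper bound, let all sellers run RMP as in Theorem~\ref{thm:holder} with $\delta=1/T$. For the lower bound, use the monopoly bound with $K=1$ if $\beta\le2$, and Theorem~\ref{thm:lower} if $\beta>2$.
\end{myproof}

\begin{myproof}{Theorem~\ref{thm:pure}}
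Let $\bq_t$ be the vector of the rivals' ceiling prices, which is nonincreasing in $t$. Identify labels with prices and put $v_t(a)=r_i(a,\bq_t)$. Let $W_t=\sum_{j\ne i}\lambda_{ij}\ind{p_{j,t}\ne q_{j,t}}$. Changing one rival price at a time gives $|r_i(a,\bp_{-i,t})-v_t(a)|\le W_t$. By Proposition~\ref{prop:markdown}, $\E[W_t\mid\F_{t-1}]\le\Lambda\rho=2^{-S-1}$. In particular $\|u_t-v_t\|_\infty\le2^{-S-1}$.

In case 1, the implications in Assumption~\ref{asp:tilt} hold with $\kappa=1$. In case 2, the ratio $v_t(c)/v_t(a)$ is nonincreasing in $t$ for $a<c$. Hence for $t\le n$,
\[
v_n(c)-v_n(a)\le\frac{v_n(a)}{v_t(a)}\big(v_t(c)-v_t(a)\big).
\]
The factor on the right lies in $[1/\kappa,\kappa]$, so the implications hold again.

The $t$-th term of $\widehat{Reg}_i(T)$ is at most $\max_av_t(a)-v_t(a_t)+2W_t$. We have $B=\tO(\Lambda4^S)$ and $\mathbb P(\Gamma^c)\le1/T$. Proposition~\ref{prop:single} thus gives
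\[
\E[\widehat{Reg}_i(T)]=\tO\big(\kappa2^{-S}T+\kappa\Lambda N4^S\big).
\]
If $T\ge8\Lambda N$, the choice of $S$ yields the first claim. Otherwise that claim follows from $\widehat{Reg}_i(T)\le T$. For continuous prices, the argument for Theorem~\ref{thm:holder}, applied to $r_i(\cdot,\bp_{-i,t})$, adds $\cO((1+L)TN^{-\bar\beta})$. Substituting $N$ gives the second claim.
\end{myproof}

\section{Related Material}

\begin{mylem}[\cite{Fr}]\label{lem:freedman}
Let $X_1,\dots,X_n$ be martingale differences with $|X_k|\le R$, whose conditional variances sum to at most $V$ almost surely. Then for every $z>0$,
\[
\mathbb P\Big(\Big|\sum_kX_k\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2(V+Rz/3)}\Big).
\]
\end{mylem}

\begin{mylem}[see {\cite[Chapter 14]{LS}}]\label{lem:bh}
For probability measures $P,Q$ and any event $E$, the Bretagnolle--Huber inequality $P(E)+Q(E^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$ holds. For $x,y\in(0,1)$, we have $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$.
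\end{mylem}

\end{document}
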